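# Synchronization of Diffusively Time-Delay Coupled Semipassive Systems: The Sharp High-Gain Delay Margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider identical strictly semipassive systems with exponentially convergent internal dynamics, coupled diffusively with strength $\gamma$ and constant delay $\tau$ on a connected undirected graph. Let $\lambda_2$ and $\lambda_k$ be the extreme nonzero Laplacian eigenvalues. We prove exponential synchronization from any prescribed bounded set in a region of the form $\gamma\lambda_2\ge\gamma'$, $\tau\le\pi/(2(\gamma\lambda_k+c))$. The constant $\pi/2$ cannot be increased for any system in the class. Under growth conditions satisfied by the Hindmarsh–Rose and Lorenz systems, synchronization is global, and $\gamma'$ and $c$ are independent of the graph and its size. Counterexamples show that the global statement needs a growth condition. If the systems satisfy these conditions and have an exponentially unstable equilibrium, the largest delay compatible with global synchronization has exact order $\lambda_2/\lambda_k$. The estimate of Murguia, Nijmeijer, and Ruths has order $(\lambda_2/\lambda_k)^2$.

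## 1 Introduction

Neurons, lasers, and electrical generators can all fall into step by exchanging signals [2]. This exchange takes time, and a strong coupling that acts on outdated information can destroy the synchrony it would otherwise create. It is therefore important to know how much delay a network tolerates, and how this depends on its topology.

Without delays, strong coupling synchronizes semipassive systems with convergent internal dynamics [3]. Ref. [4] extends this to small values of $\gamma\tau$, Ref. [5] relates local and global synchronization conditions to the topology, and Ref. [6] gives a frequency-domain criterion. For integrators, the exact consensus condition is $\gamma\tau\lambda_k<\pi/2$ [7]. Precise boundaries for nonlinear systems have been obtained by linearizing about synchronous equilibria or periodic solutions [8, 9, 10]. Ref. [11] proves semiglobal practical synchronization for delays of order $1/\gamma$, when only the neighbors' signals are delayed and the averaged dynamics is contractive. We know of no earlier global result for semipassive networks that reaches the constant $\pi/2$.

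Our starting point is the main theorem of Murguia, Nijmeijer, and Ruths [1]. Below a ceiling on $\gamma$, it gives a synchronization region bounded by a unimodal function $\varphi(\gamma)$. This function behaves like $\lambda_2/(\gamma\lambda_k^2)$ for large $\gamma$, and its maximum has order $(\lambda_2/\lambda_k)^2$. Its coefficients come from bounds on the solutions, which may themselves depend on $\gamma$ and on the network size. We improve this result in four ways.

* Given the same kind of bounds, we obtain a strictly larger explicit region, whose boundary behaves like $\pi/(2\gamma\lambda_k)$ (Proposition 1).
* We bound the solutions independently of $\gamma$ and remove the ceiling. This holds semiglobally without further assumptions, and globally under a coercivity condition and a growth condition (Theorem 1).
* Under further growth conditions, the constants depend only on the individual system (Theorem 2).
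* We prove a converse for every system in the class (Theorem 3). Under the assumptions of the global results, it identifies the true delay margin up to $O(\gamma^{-2})$. If there is also an exponentially unstable equilibrium, it gives the true order of the maximum delay (Corollaries 1 and 2).

The main tool is an explicit functional that remains dissipative up to $\gamma\tau\lambda_k=\pi/2$. It combines two classical ideas: Popov's multiplier [12], and Wirtinger's inequality, which is a standard tool for delay systems [13, 14]. Theorem 2 also uses comparison with a mean-field trajectory, as in Ref. [15].

Sections 2 and 3 fix the setting. Section 4 states the results, Section 5 contains examples and counterexamples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\otimes$ for the Kronecker product, $\mathrm i$ for the imaginary unit, and $f^+=\max\{f,0\}$. The symbol $\|\cdot\|$ denotes the induced norm of a matrix or the maximum norm of a continuous history on $[-\tau,0]$. For a signal $v$, we put $v^\tau(t)=v(t-\tau)$.

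### 2.1 Communication Graphs

All graphs are simple, undirected, and connected, with $k\ge2$ nodes and weights $a_{ij}=a_{ji}\ge0$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_k$. For $v=\mathrm{col}(v_1,\dots,v_k)$, let $\bar v=\frac1k\sum_i v_i$ and $\Pi v=\mathrm{col}(v_i-\bar v)$. Then
$$|\Pi v|^2=\frac1k\sum_{i<j}|v_i-v_j|^2.\tag{1}$$

### 2.2 Semipassive Systems

**Definition 1** [3]. A system with state $x$, input $u$, and output $y$ is *strictly $\mathcal C^1$-semipassive* if $\dot V\le y^Tu-H(x)$ for all $x$ and $u$. Here the storage function $V\ge0$ is $\mathcal C^1$, and $H$ is continuous and positive outside some ball.

In particular, $H\ge-h_0$ for some $h_0\ge0$.

### 2.3 Convergent Systems

We use Demidovich's condition for exponential convergence of $\dot\zeta=q(\zeta,y)$ [16]. It requires $P=P^T>0$ and $\alpha>0$ such that the symmetric part of $P\,\partial q/\partial\zeta$ is at most $-\alpha I$ everywhere. Integration along a segment gives
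$$(\zeta-\eta)^TP\big(q(\zeta,y)-q(\eta,y)\big)\le-\alpha|\zeta-\eta|^2.\tag{2}$$

## 3 System Description and Problem Statement

The network is
$$\dot\zeta_i=q(\zeta_i,y_i),\qquad \dot y_i=a(\zeta_i,y_i)+u_i,\qquad u_i=\gamma\sum_j a_{ij}(y_j^\tau-y_i^\tau),\tag{3}$$
with $x_i=\mathrm{col}(\zeta_i,y_i)\in\mathbb R^n$, $y_i\in\mathbb R^m$, $q,a\in\mathcal C^2$, and $\gamma,\tau\ge0$. In stacked form, $u=-Ky^\tau$ with $K=\gamma L\otimes I_m$. We write $\kappa=\gamma\lambda_k$. Throughout, we assume:

**(H1)** Each system is strictly $\mathcal C^1$-semipassive with a radially unbounded storage function $V$.

**(H2)** The internal dynamics satisfies Demidovich's condition.

Since the dissipation inequality holds for every input, $\nabla_yV=y_i$. Hence $V(x_i)=\frac12|y_i|^2+V_0(\zeta_i)$, where $V_0\ge0$ is radially unbounded, and
$$y_i^Ta(x_i)+\nabla V_0(\zeta_i)^Tq(x_i)\le-H(x_i).\tag{4}$$

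**Definition 2.** The network *synchronizes from radius $r$* if the solutions with initial history $\|\phi\|\le r$ are uniformly bounded and satisfy
$$|\Pi x(t)|\le Me^{-\rho t}\|\Pi\phi\|,\qquad t\ge0.$$
The constants $M,\rho>0$ may depend on $r$, $\gamma$, $\tau$, and the graph. The network *synchronizes globally* if this holds for every $r$ and one ball absorbs all solutions, in a time that is uniform on bounded sets of histories.

In the global case, (3) has a compact global attractor [17, Ch. 4], whose histories lie in $\mathcal M=\{x:\Pi x=0\}$. Thus $\mathcal M$ has a globally asymptotically stable subset, which is the conclusion used in Ref. [1].

We seek synchronization in regions of the form
$$\mathcal S(\gamma',c)=\Big\{(\gamma,\tau):\ \gamma\lambda_2\ge\gamma',\quad 0\le\tau\le\frac{\pi}{2(\gamma\lambda_k+c)}\Big\},\qquad \gamma',c>0.$$
This set contains the region below the unimodal function $\min\{\gamma\lambda_2-\gamma',\,\pi/(2(\gamma\lambda_k+c))\}$.

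## 4 Main Results

The delayed coupling is not passive. The first lemma recovers a dissipation inequality by replacing the output $v$ with $v+\tau\dot v$.

**Lemma 1.** *Let $c>0$, $\tau(\kappa+c)\le\pi/2$, and $0<\epsilon\le\frac12$. For a $\mathcal C^1$ signal $v$ in $\mathbb R^{km}$, define $w=\dot v+Kv^\tau$, $Z[v]=\tau\int_{t-\tau}^t|\dot v|^2ds$, and*
$$W_\epsilon[v]=\frac12|v|^2+\Big(\frac12-\frac{\epsilon c\tau}{\pi}\Big)\int_{t-\tau}^t(s-t+\tau)|\dot v(s)|^2ds+\frac12\int_{t-\tau}^t(t-s)|Kv(s)|^2ds.$$
*Then $\frac12|v|^2\le W_\epsilon\le2(|v|^2+Z)$, and*
$$\dot W_\epsilon\le(v+\tau\dot v)^Tw-\frac{\epsilon c}{\pi}\big(\tau^2|\dot v|^2+Z\big)-(1-2\epsilon)\,g\,|\Pi v|^2,\qquad g=\frac{c\gamma\lambda_2}{c+2\gamma\lambda_2}.\tag{5}$$

**Proof:** The case $\tau=0$ follows from $g\le\gamma\lambda_2$, so let $\tau>0$. The bounds on $W_\epsilon$ follow from $c\tau\le\pi/2$, $\kappa\tau\le\pi/2$, and $|v(s)|^2\le2(|v(t)|^2+Z)$ on $[t-\tau,t]$.

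Differentiate and use $2\dot v^Tw-|w|^2=|\dot v|^2-|Kv^\tau|^2$. This gives
$$\dot W_\epsilon=(v+\tau\dot v)^Tw-\frac\tau2|w|^2-\frac{\epsilon c}{\pi}\big(\tau^2|\dot v|^2-Z\big)-D,$$
where $D=\frac12\int_{t-\tau}^t(|\dot v|^2-|Kv|^2)ds+v^TKv^\tau$. In an orthonormal eigenbasis of $K$, $D$ is a sum of scalar expressions
$$D_\mu=\frac12\int_0^\tau(\dot f^2-\mu^2f^2)\,ds+\mu AB,\qquad A=f(0),\quad B=f(\tau).$$

Let $\beta=\mu\tau\in(0,\pi/2]$. Write $f=f_0+f_1$, where
$$f_0(s)=\frac{A\sin\mu(\tau-s)+B\sin\mu s}{\sin\beta}.$$
Then $f_1$ vanishes at both endpoints. The cross term in the integral is zero by integration by parts, and the contribution of $f_1$ is nonnegative by Wirtinger's inequality. Therefore
$$D_\mu\ge\frac{\mu}{2\sin\beta}\big[(A^2+B^2)\cos\beta-2(1-\sin\beta)AB\big].\tag{6}$$

In particular, $D_{\pi/(2\tau)}\ge0$. Since $D_\mu$ is concave in $\mu$, for $0\le\mu\le\kappa$ we have
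$$D_\mu\ge\Big(1-\frac{2\mu\tau}{\pi}\Big)D_0\ge\frac{2c\tau}{\pi}D_0.$$
Summing gives $D\ge cZ/\pi$.

For $0<\mu\le\kappa$, minimize the right side of (6) over $A$. Since $\tan(\beta/2)\le2\beta/\pi\le\mu/(\mu+c)$,
$$D_\mu\ge\mu\,\frac{1-\tan(\beta/2)}{1+\tan(\beta/2)}\,B^2\ge\frac{c\mu}{c+2\mu}B^2.$$
Hence $D\ge g|\Pi v|^2$. Combining the two bounds on $D$ with weights $2\epsilon$ and $1-2\epsilon$ proves (5). ∎

We next treat solutions that are already known to be bounded. On a closed ball $\mathcal B\subset\mathbb R^n$, smoothness and (2) give positive constants $c_0,c_1,c_2$ such that
$$\begin{aligned}(\zeta_i-\zeta_j)^TP\big(q(x_i)-q(x_j)\big)&\le-\alpha|\zeta_i-\zeta_j|^2+c_0|\zeta_i-\zeta_j||y_i-y_j|,\\ |a(x_i)-a(x_j)|&\le c_1|y_i-y_j|+c_2|\zeta_i-\zeta_j|.\end{aligned}\tag{7}$$

**Proposition 1.** *Assume (H1) and (H2). Suppose that, after a common finite time, all solutions with $\|\phi\|\le r$ have every $x_i(t)$ in $\mathcal B$. Put $\ell=c_1+c_0c_2/\alpha$. The network synchronizes from radius $r$ if*
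$$\gamma\lambda_2>\ell\qquad\text{and}\qquad\tau(\gamma\lambda_k+3\ell)<\frac\pi2.\tag{8}$$

**Remark 1.** Read the constants in the proof of Theorem 1 of Ref. [1] as those in (7). The region found there requires
$$\gamma\lambda_2>c_1+\frac{(c_0+c_2)^2}{4\alpha}\ge\ell,$$
and it implies $\tau<(\gamma\lambda_2-\ell)/\kappa^2$. Throughout that region,
$$\tau(\kappa+3\ell)<(1-\ell/\kappa)(1+3\ell/\kappa)\le\frac43.$$
So (8) strictly contains it. As $\gamma\to\infty$, the ratio of the two delay bounds tends to $\frac\pi2\lambda_k/\lambda_2$.

The harder task is to find a ball $\mathcal B$ that does not grow with $\gamma$. For global statements we use two more conditions.

**(H3)** $\liminf_{|x|\to\infty}\sum_{i=1}^kH(x_i)>0$.

**(H4)** There is a $\mathcal C^1$ function $F:\mathbb R^n\to\mathbb R_{\ge0}$ such that
$$G:=|a+\nabla_yF|^2+(\nabla_\zeta F^Tq)^+=O(H)\qquad\text{as }|x_i|\to\infty.$$

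Under (H3), let $\bar\delta$ be the supremum of those $\delta\ge0$ for which (H3) still holds with $H(x_i)-\delta|y_i|^2$ in place of $H(x_i)$. Condition (H3) is a uniform version of the positivity of the network sum used in the boundedness proof of Ref. [1]. If $H$ is radially unbounded, then (H3) is automatic and $\bar\delta$ agrees with the constant defined there. Condition (H4) allows arbitrarily strong gradient damping, such as $-y_i^3$.

**Theorem 1.** *Assume (H1) and (H2), and fix $k$. The following hold for all graphs on $k$ nodes, with constants independent of the graph.*

**(a)** *For every $r>0$ there are $\gamma',c>0$ such that the network synchronizes from radius $r$ throughout $\mathcal S(\gamma',c)$. Under (H3), $\gamma'$ can be chosen independently of $r$. This value is used in (b) and (c).*

**(b)** *Under (H3), for every $\delta\in(0,\bar\delta)$ there is $c>0$ such that synchronization is global at all points of $\mathcal S(\gamma',c)$ with $\gamma\lambda_k\le\delta$.*

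**(c)** *Under (H3) and (H4), there is $c>0$ such that synchronization is global throughout $\mathcal S(\gamma',c)$.*

The normalization in Ref. [1] gives $\lambda_k\le2$, so its ceiling $\gamma<\bar\delta/2$ implies $\gamma\lambda_k<\bar\delta$. Part (c) has no ceiling.

To compare networks of different sizes, the constants must also be independent of $k$. This does not follow from a bound on the total storage, since a single node might hold most of it. We add:

**(H5)** With $F$ as in (H4), $V+F=O(H)$ and $|a|=o(H)$ as $|x_i|\to\infty$. Also, $|q|=o(H)$ as $|y_i|\to\infty$, uniformly for $\zeta_i$ in bounded sets.

**Theorem 2.** *Assume (H1), (H2), (H4), and (H5). There are $\gamma',c>0$, depending only on the individual system, such that the network synchronizes globally throughout $\mathcal S(\gamma',c)$ on every connected undirected graph of every size.*

*Suppose also that, for some $\gamma_0>0$ and $P_0=P_0^T\ge0$,*
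$$(y_i-y_j)^T\big(a(x_i)-a(x_j)\big)+(\zeta_i-\zeta_j)^TP_0\big(q(x_i)-q(x_j)\big)\le\gamma_0|y_i-y_j|^2\tag{9}$$
*for all $x_i,x_j\in\mathbb R^n$. Then every $\gamma'>\gamma_0$ is admissible, with $c$ depending only on $\gamma'$ and the individual system.*

For the converse, let $x_*$ be an equilibrium of the uncoupled system. The appendix shows that one always exists. Let $J$ be the Jacobian at $x_*$, partitioned according to $(\zeta,y)$, and put
$$T(s)=J_{yy}+J_{y\zeta}(sI-J_{\zeta\zeta})^{-1}J_{\zeta y},\qquad \ell_*=\sup_{\mathrm{Re}\,s\ge0}\|T(s)\|.$$
By (H2), $\ell_*$ is finite.

**Theorem 3.** *Assume (H1) and (H2). If*
$$\tau(\gamma\lambda_k-3\ell_*)>\frac\pi2,$$
*then the network does not synchronize from any radius $r>\sqrt k\,|x_*|$, and $\mathcal M$ has no globally asymptotically stable subset.*

**Corollary 1.** *Assume (H1)–(H4) and fix the graph. Let $\bar\tau(\gamma)$ be the supremum of the delays at which synchronization is global. Then*
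$$\bar\tau(\gamma)=\frac{\pi}{2\gamma\lambda_k}+O(\gamma^{-2})\qquad\text{as }\gamma\to\infty.$$

**Proof:** For large $\gamma$, Theorems 1(c) and 3 place $\bar\tau$ between $\pi/(2(\kappa+c))$ and $\pi/(2(\kappa-3\ell_*))$. ∎

Finally, let $\tau^*$ be the supremum of the delays at which some $\gamma$ gives global synchronization. This is the true maximum delay of the network, whereas Ref. [1] maximizes over a sufficient region. With $E=\mathrm{diag}(0,I_m)$, define
$$\gamma_1=\inf\{\mu\ge0:\ J-\mu E\text{ has no eigenvalue with positive real part}\}\le\ell_*.$$

**Corollary 2.** *Assume (H1), (H2), (H4), and (H5), and suppose $J$ has an eigenvalue with positive real part, so that $\gamma_1>0$.*

**(a)** *There are $C_-,C_+>0$, depending only on the individual system, such that every graph satisfies*
$$C_-\frac{\lambda_2}{\lambda_k}\le\tau^*\le C_+\frac{\lambda_2}{\lambda_k}.$$

**(b)** *If (9) holds, then along every sequence of graphs with $\lambda_k/\lambda_2\to\infty$,*
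$$\frac{\pi}{2\gamma_0}\le\liminf\tau^*\frac{\lambda_k}{\lambda_2}\le\limsup\tau^*\frac{\lambda_k}{\lambda_2}\le\frac{\pi}{2\gamma_1}.$$

The upper bounds concern global synchronization. Simulated trajectories near a particular attractor may tolerate larger delays.

## 5 Examples

**A. Hindmarsh–Rose Neurons.** The model used in Ref. [1] is
$$\dot\zeta_1=1-5y^2-\zeta_1,\quad \dot\zeta_2=0.005(4y+6.472-\zeta_2),\quad \dot y=-y^3+3y^2+\zeta_1-\zeta_2+3.25+u.$$
Quadratic estimates of the following type are known for this model [18, 19]. Condition (H2) holds with $P=I$. For $V=\frac12y^2+\frac1{20}\zeta_1^2+25\zeta_2^2$,
$$H=y^4+\tfrac12y^2\zeta_1+\tfrac1{10}\zeta_1^2+\tfrac14\zeta_2^2+o(y^4+|\zeta|^2).$$
The leading part is positive definite in $(y^2,\zeta_1,\zeta_2)$. Hence (H1)–(H5) hold with $F=y^4/4$.

To check (9), take $P_0=\mathrm{diag}(\frac1{10},50)$. Write $S=y_i+y_j$, and use tildes for differences. The left side of (9) is at most
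$$\big(3S-\tfrac34S^2\big)\tilde y^2+\big(1-\tfrac S2\big)\tilde y\tilde\zeta_1-\tfrac1{10}\tilde\zeta_1^2\le\big(3-\tfrac18(S-2)^2\big)\tilde y^2.$$
Thus $\gamma_0=3$ is admissible.

The equilibrium solves $y_*^3+2y_*^2+4y_*+2.222=0$, so $-0.73<y_*<-0.72$. Here
$$T(s)=-3y_*^2+6y_*-\frac{10y_*}{s+1}-\frac{0.02}{s+0.005},$$
and $T(0.05)>0.51$. Therefore $s+\mu-T(s)$ has a positive root for $0\le\mu\le0.46$, and $\gamma_1\ge0.46$. By Corollary 2, on every graph with sufficiently large $\lambda_k/\lambda_2$,
$$0.52\,\frac{\lambda_2}{\lambda_k}\le\tau^*\le3.42\,\frac{\lambda_2}{\lambda_k}.$$

**B. Lorenz and Stuart–Landau Oscillators.** Consider
$$\dot y=10(\zeta_1-y)+u,\qquad\dot\zeta_1=28y-\zeta_1-y\zeta_2,\qquad\dot\zeta_2=y\zeta_1-\tfrac83\zeta_2.$$
The usual storage function $V=\frac12(y^2+\zeta_1^2+(\zeta_2-38)^2)$ gives $H=10y^2+\zeta_1^2+\frac83\zeta_2(\zeta_2-38)$. Conditions (H1)–(H5) hold with $P=I$ and $F=0$. The origin is exponentially unstable, so Corollary 2(a) applies.

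In the remaining examples $y\in\mathbb C\cong\mathbb R^2$, the internal dynamics is $\dot\zeta=-\zeta$, and $V=\frac12(\zeta^2+|y|^2)$. For $\dot y=(1+\mathrm i\omega_0-|y|^2)y+u$, the assumptions hold with $F=|y|^4/4$. Convexity of $F$ gives (9) with $\gamma_0=1$, and $\gamma_1=1$ at the origin. The bounds in Corollary 2(b) then coincide, and $\tau^*\lambda_k/\lambda_2\to\pi/2$.

**C. Failure Without a Growth Condition.** Couple two systems
$$\dot y=\big(-\sigma(|y|^2)+\mathrm i\,\omega(|y|^2)\big)y+u,$$
where $\omega$ is smooth, positive, increasing, and unbounded. A nonsynchronous solution $y_1=-y_2=\sqrt\varrho\,e^{\mathrm i\Omega t}$ exists whenever $\varrho>0$ and
$$\sigma(\varrho)=-\kappa\cos\Omega\tau,\qquad\omega(\varrho)=\Omega-\kappa\sin\Omega\tau.$$

First let $\sigma\equiv1$. Then (H1)–(H3) hold with $\bar\delta=1$. For $\kappa\ge1$ and $\tau>0$, the first equation has arbitrarily large solutions $\Omega$, and the second then determines $\varrho$. So global synchronization fails at every positive delay once $\gamma\lambda_k\ge\bar\delta$. The ceiling in Theorem 1(b) therefore cannot be removed. Moreover, $G\le(1+\omega^2)H$ for $F=0$, and $\omega$ may grow arbitrarily slowly. Hence $O(H)$ in (H4) cannot be relaxed by any factor tending to infinity.

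Next let $\sigma(\varrho)=\varrho$, so that $\bar\delta=\infty$. The values $\varrho=\kappa$, $\Omega=\omega(\kappa)$, and $\tau=\pi/\omega(\kappa)$ solve both equations. For $\omega(\varrho)=1+\varrho^2$, global synchronization fails at delays of order $\gamma^{-2}$. Thus $c$ in Theorem 1(b) must in general depend on $\delta$. For the same reason, the coefficients of the explicit function $\varphi$ in Ref. [1] cannot in general be independent of $\gamma$.

## 6 Conclusions

For strictly semipassive systems with exponentially convergent internal dynamics on undirected graphs, the semiglobal high-gain delay margin is asymptotically that of integrators, $\pi/(2\gamma\lambda_k)$. Under (H3) and (H4), the same holds for the global margin. Under (H4) and (H5), the constants defining the region are independent of the network size, and an exponentially unstable equilibrium forces the maximum delay to have order $\lambda_2/\lambda_k$. We have not optimized $c$, and we do not know whether (H5) is needed for independence of the size.

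## A Proofs

Write $\mathcal V=\sum_iV(x_i)$, $\mathcal H=\sum_iH(x_i)$, and $e=\Pi y$. By (H1),
$$\frac d{dt}\sqrt{1+2\mathcal V}\le kh_0+\kappa|y^\tau|.\tag{10}$$
So solutions exist for all $t\ge0$. On finite intervals they are bounded uniformly for $\|\phi\|\le r$. By (1), local Lipschitz continuity, and Gronwall's inequality, for each fixed network and each finite $t_0$ there is $C$ such that
$$\max_{-\tau\le t\le t_0}|\Pi x(t)|\le C\|\Pi\phi\|\qquad(\|\phi\|\le r).\tag{11}$$

### A.1 Proof of Proposition 1

Let $\Delta_\mu(s)=s+\mu e^{-s\tau}$ for $\mu>0$.

**Lemma 2.** *If $\mu\tau\le\frac12$, then $|\Delta_\mu(\mathrm i\omega)|\ge\mu$ for all real $\omega$. If $\mu\tau\ge\frac12$ and $|\omega|\le\pi/\tau$, then $|\Delta_\mu(\mathrm i\omega)|\ge\frac13|\mu-\frac{\pi}{2\tau}|$.*

**Proof:** The first claim follows from $|\Delta_\mu(\mathrm i\omega)|^2=\mu^2+\omega^2-2\mu\omega\sin\omega\tau$.

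For the second, take $\omega\ge0$ by symmetry. Put $\beta=\mu\tau$ and $\omega\tau=\pi/2+\theta$, so that $|\theta|\le\pi/2$. Write $\tau\Delta_\mu(\mathrm i\omega)=X_1+\mathrm iX_2$. Then
$$|X_1|=\beta|\sin\theta|,\qquad\frac\pi2-\beta=X_2-\theta-\beta(1-\cos\theta).$$
If $\beta\ge\pi/2$, this gives $\beta-\pi/2\le|X_2|+2|X_1|$.

If $\frac12\le\beta\le\pi/2$, average the inequalities $|\theta|\le\frac\pi2|\sin\theta|$ and $|\theta|\le|\sin\theta|+1-\cos\theta$. We obtain
$$\frac\pi2-\beta\le|X_2|+\Big(\frac12+\frac\pi4\Big)|\sin\theta|\le|X_2|+\Big(1+\frac\pi2\Big)|X_1|.$$
Since $1+(1+\pi/2)^2<9$, the Cauchy–Schwarz inequality finishes both cases. ∎

Let $\mu\in\{\gamma\lambda_2,\dots,\gamma\lambda_k\}$. For $|\omega|\ge\pi/\tau$ we have $|\Delta_\mu(\mathrm i\omega)|\ge\pi/\tau-\mu$. Together with Lemma 2 and (8), this gives $\inf_\omega|\Delta_\mu(\mathrm i\omega)|>\ell$. Since $\mu\tau<\pi/2$, $\Delta_\mu$ has no zeros with $\mathrm{Re}\,s\ge0$ [7].

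Moving left from the imaginary axis by at most $\rho$ changes $\Delta_\mu$ by at most $\rho+\mu(e^{\rho\tau}-1)$. We can therefore choose $\rho>0$ and $\ell_1$ such that

* $\alpha_\rho:=\alpha-\rho\|P\|>0$ and $\ell_1>c_1+c_0c_2/\alpha_\rho$;
* each $\Delta_\mu$ has no zeros in $\mathrm{Re}\,s\ge-\rho$, and $|\Delta_\mu|\ge\ell_1$ on $\mathrm{Re}\,s=-\rho$.

Move the time origin to the common entry time, using (11). Put $z=\Pi\zeta$, $w=\Pi\,\mathrm{col}(a(x_i))$, and $Y=\frac12z^T(I_k\otimes P)z$. Summing (7) over pairs as in (1) gives
$$\dot e+Ke^\tau=w,\qquad|w|\le c_1|e|+c_2|z|,\qquad\dot Y\le-\alpha|z|^2+c_0|z||e|.\tag{12}$$

Let $\|f\|_b^2=\int_0^b\exp(2\rho t)|f|^2dt$. Integrate the last inequality with this weight. For the first equation, diagonalize $K$ and apply variation of constants and Plancherel's theorem, with $w$ truncated at time $b$. The results are
$$\|z\|_b\le\frac{c_0}{\alpha_\rho}\|e\|_b+C\|\Pi\phi\|,\qquad\|e\|_b\le\frac1{\ell_1}\|w\|_b+C\|\Pi\phi\|,$$
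with $C$ independent of $b$. The choice of $\ell_1$ now yields $\|\Pi x\|_b\le C'\|\Pi\phi\|$. A bound of the same form holds for $\Pi\dot x$, because $|\Pi\dot x|\le C(|\Pi x|+|e^\tau|)$. Integrating the derivative of $\exp(2\rho t)|\Pi x|^2$ proves exponential decay. ∎

### A.2 Proof of Theorem 1

We take $c\ge1$, so that $\tau\le\pi/(2c)\le\pi/2$ and $\kappa\tau\le\pi/2$. Increasing $c$ or $\gamma'$ shrinks $\mathcal S(\gamma',c)$ and preserves any conclusion already obtained.

**Step 1: The energy inequality.** For any $\mathcal C^1$ function $F\ge0$, define $G$ by the formula in (H4). For $t\ge\tau$, put
$$\mathcal W=W_{1/2}[y]+\sum_i\big(V_0(\zeta_i)+\tau F(x_i)\big)\ge\mathcal V.$$
Apply Lemma 1 with $w=\mathrm{col}(a(x_i))$ and use (4):
$$\dot{\mathcal W}\le-\mathcal H+\tau\sum_i\big[\dot y_i^T(a+\nabla_yF)(x_i)+(\nabla_\zeta F^Tq)(x_i)\big]-\frac c{2\pi}\big(\tau^2|\dot y|^2+Z[y]\big).$$
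Completing the square in $\tau\dot y$ gives
$$\dot{\mathcal W}\le-\mathcal H+\frac\pi{2c}\sum_iG(x_i)-\frac{Z[y]}{2\pi}.\tag{13}$$

Let $\|\phi\|\le r$. On $[0,\tau]$, (10) bounds $|x|$, and hence also $\tau|\dot y|$, independently of $\gamma$, $\tau$, $c$, and the graph. So $Z[y](\tau)$ is bounded and $\mathcal W(\tau)\le w_1(r)$, with the same uniformity.

**Step 2: A trapping argument.** Suppose that, on a set $\Omega\subset\mathbb R^{kn}$ and for some $R_1>0$ and $h\in(0,1]$,
$$\mathcal H\ge4h\ \text{ when }|x|\ge R_1,\qquad\frac\pi{2c}\sum_iG(x_i)\le\frac12\mathcal H^++h.\tag{14}$$
While $x(t)\in\Omega$, (13) gives $\dot{\mathcal W}\le-h$ if either $|x|\ge R_1$ or $Z[y]\ge2\pi(kh_0+2)$. If neither holds, Lemma 1 gives $\mathcal W<w_0$, where $w_0$ depends only on $R_1$, $F$, $k$, and the individual system. Thus
$$x(t)\in\Omega\ \text{ and }\ \mathcal W\ge w_0\quad\Longrightarrow\quad\dot{\mathcal W}\le-h.\tag{15}$$

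**Step 3: Part (a) under (H3).** Take $F=0$, and choose $R_1$ and $h$ from (H3). Let $\Omega$ be the compact set
$$\Omega_0=\{\mathcal V\le w_0+w_1(r)+1\}.$$
For large $c$, (14) holds on it. By (15), $\mathcal V\le\mathcal W\le\max\{w_0,w_1\}$ up to any first exit from $\Omega_0$, so no exit occurs. After time $\tau+w_1/h$ we have $\mathcal V\le w_0$.

All nodes therefore enter a ball $\mathcal B$ independent of $r$, $\gamma$, $\tau$, and the graph. Choose $\gamma'>\ell$ for this ball, enlarge $c$ beyond $3\ell$, and apply Proposition 1.

**Step 4: Part (a) without (H3).** Again take $F=0$. By Step 1, $W_{1/4}[e]+Y$ is bounded at time $\tau$ in terms of $r$ and $k$. Hence there is $d$ such that $|\Pi x|\le d$ for as long as this functional does not increase.

Choose $R_1$ so large that $|\Pi x|\le d$ and $|x|\ge R_1$ imply $H(x_i)>0$ for every $i$. This fixes $w_0$ and $\Omega_0$. On the compact set $\Omega=\Omega_0\cap\{|\Pi x|\le d\}$, (14) holds for some $h$ and all large $c$.

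Take the constants (7) on a ball containing all components of points of $\Omega_0$. While $x\in\Omega_0$, (5) and (12) give
$$\frac d{dt}\big(W_{1/4}[e]+Y\big)\le|e||w|+\frac\pi c|w|^2-\frac g2|e|^2-\alpha|z|^2+c_0|z||e|.$$
The right side is nonpositive for large $c$ and $\gamma'$. Thus $x\in\Omega$ for as long as $x\in\Omega_0$, and (15) again prevents an exit from $\Omega_0$. Proposition 1 applies after enlarging $\gamma'$ and $c$.

**Step 5: Part (b).** We modify the functional of Refs. [1, 4]. Fix $\delta'\in(\delta,\bar\delta)$ and set
$$\mathcal W_1=\mathcal V+\int_{t-\tau}^t\Big[\frac\delta2+(\delta'-\delta)\frac{s-t+\tau}\tau\Big]|y(s)|^2ds.$$
Since $y^Tu\le\frac\delta2(|y|^2+|y^\tau|^2)$ and $\tau<2$,
$$\dot{\mathcal W}_1\le-\big(\mathcal H-\delta'|y|^2\big)-\frac{\delta'-\delta}2\int_{t-\tau}^t|y|^2ds.$$
For $\tau=0$, omit the integrals.

The function $\mathcal H-\delta'|y|^2$ is bounded below, and it exceeds a positive constant for large $|x|$. As in Step 2, $\dot{\mathcal W}_1$ is therefore below a negative constant whenever $\mathcal W_1$ exceeds a fixed level. All histories eventually enter a ball whose radius $r(\delta)$ is independent of $\gamma$, $\tau$, and the graph. The entry time is uniform on bounded sets. Apply Step 3 with $r=r(\delta)$.

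**Step 6: Part (c).** Take $F$ from (H4). Then $G\le C_1H+C_2$ everywhere, for some $C_1,C_2>0$. With (H3), this gives (14) on $\Omega=\mathbb R^{kn}$ for large $c$. By (15), all solutions enter $\{\mathcal V\le w_0\}$ and stay there, uniformly on bounded sets of histories. Apply Step 3 with the radius of this set. ∎

### A.3 Proof of Theorem 2

Put $\hat H=1+H^+$. By (H5), $H$ is radially unbounded. In Steps 1–3, all constants depend only on the individual system.

**Step 1: A bounded reference.** By (H4) and (H5), $G+V+F\le C\hat H$. For large $c$, (13) and the upper bound in Lemma 1 give
$$\dot{\mathcal W}\le-\frac12\sum_i\hat H(x_i)-\frac{Z[y]}{2\pi}+k(1+h_0)\le-\nu_0\mathcal W+k(1+h_0)$$
for some $\nu_0>0$. Hence $\mathcal V\le Ck$ for $t\ge t_0$, where $t_0\ge\tau$ is uniform on bounded sets of histories.

It follows that $|\bar y|^2\le2C$ for $t\ge t_0$, and that some node $i_0$ has $V_0(\zeta_{i_0}(t_0))\le C$. Define
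$$\dot\eta=q(\eta,\bar y),\qquad\eta(t_0)=\zeta_{i_0}(t_0).$$
By (2), $\frac d{dt}\frac12\eta^TP\eta\le-\alpha|\eta|^2+|\eta||Pq(0,\bar y)|$. So the reference $\xi=\mathrm{col}(\eta,\bar y)$ satisfies $|\xi|\le R$ for $t\ge t_0$, with $R$ independent of $k$.

**Step 2: Storage relative to the reference.** In this step $x=\mathrm{col}(\zeta,y)$ is an arbitrary state of one node, and $\xi=\mathrm{col}(\eta,v)$ is any point with $|\xi|\le R$. Put
$$\tilde\zeta=\zeta-\eta,\qquad\tilde y=y-v,\qquad N(x,\xi)=\min\{1,|x-\xi|^2\}\,\hat H(x).$$
We construct a $\mathcal C^1$ function $U(\zeta,\eta)$, comparable to $|\tilde\zeta|^2$ on bounded sets, and constants $\gamma_2,\nu>0$ such that
$$\Gamma:=\tilde y^T\big(a(x)-a(\xi)\big)+\nabla_\zeta U^Tq(x)+\nabla_\eta U^Tq(\xi)\le\gamma_2|\tilde y|^2-\nu N.\tag{16}$$

By (4),
$$\Gamma_0:=\tilde y^T\big(a(x)-a(\xi)\big)+\nabla V_0^Tq(x)\le-H(x)+R|a(x)|+C(1+|y|).$$
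By (H5), there is $R_2\ge R+1$ such that $\Gamma_0\le-\hat H/2$ for $|x|\ge R_2$.

Let $v_0=\max_{|\zeta|\le R_2}V_0$ and $\mathcal Z=\{V_0\le v_0+1\}$. Choose smooth functions $\chi$ and $\Psi$ on $[0,\infty)$, with derivatives in $[0,1]$, as follows:

* $\chi=0$ on $[0,v_0]$, and $\chi'=1$ on $[v_0+1,\infty)$;
* $\Psi$ is eventually constant, and is the identity on an interval containing all values of $\frac12\tilde\zeta^TP\tilde\zeta$ with $\zeta\in\mathcal Z$ and $|\eta|\le R$.

Define
$$U=\chi(V_0(\zeta))+\Psi\big(\tfrac12\tilde\zeta^TP\tilde\zeta\big).$$
The first term vanishes for $|\tilde\zeta|\le1$. On bounded sets, $U$ is therefore comparable to $|\tilde\zeta|^2$, and $|\nabla_\zeta U|\le C|\tilde\zeta|$. Choose a compact set $\mathcal Z'\supset\mathcal Z$ such that the factor $\Psi'$ vanishes whenever $\zeta\notin\mathcal Z'$. There are three cases.

*(i) $\zeta\notin\mathcal Z'$.* Here $\Gamma=\Gamma_0\le-\hat H/2$.

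*(ii) $\zeta\in\mathcal Z'$ and $|y|\ge R_3$.* Here $\Gamma\le\Gamma_0+C(1+|q(x)|)$. By (H5), this is at most $-\hat H/4$ if $R_3\ge R_2$ is large enough.

*(iii) $\zeta\in\mathcal Z'$ and $|y|\le R_3$.* First let $y=v$. Where $\chi'>0$ we have $|\zeta|>R_2$, so $\nabla V_0^Tq=\Gamma_0\le-\frac12$. By (2),
$$\Gamma|_{y=v}\le-\tfrac12\chi'-\alpha\Psi'|\tilde\zeta|^2\le-2\nu_1|\tilde\zeta|^2$$
for some $\nu_1>0$. The last inequality holds because one of $\chi'$ and $\Psi'$ equals one, and $\tilde\zeta$ is bounded. For general $y$,
$$\Gamma-\Gamma|_{y=v}=\tilde y^T\big(a(x)-a(\xi)\big)+\nabla_\zeta U^T\big(q(\zeta,y)-q(\zeta,v)\big)\le C|\tilde y|\big(|\tilde y|+|\tilde\zeta|\big).$$
Young's inequality gives $\Gamma\le\gamma_2|\tilde y|^2-\nu_1|x-\xi|^2$. Since $\hat H$ is bounded in this case, (16) follows.

If (9) holds, replace $U$ by $\theta U+\frac{1-\theta}2\tilde\zeta^TP_0\tilde\zeta$ with $0<\theta<1$. Then (16) holds with constants $\theta\gamma_2+(1-\theta)\gamma_0$ and $\theta\nu$. For any prescribed $\gamma'>\gamma_0$, we may thus arrange $\gamma_2<\gamma'$; the later constants then depend also on $\gamma'$. Without (9), fix any $\gamma'>\gamma_2$.

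**Step 3: Dissipation of the error.** Multiply $F$ by a smooth cutoff with values in $[0,1]$ that vanishes on $|x_i|\le R+2$ and equals one outside a larger ball. Keep the name $F$. Conditions (H4) and (H5) still hold. Put
$$f_i=\nabla_yF(x_i),\quad d_i=a(x_i)+f_i-a(\xi),\quad p_i=(\nabla_\zeta F^Tq)(x_i),\quad N_i=N(x_i,\xi).$$
Then
$$|d_i|^2+|f_i|+p_i^+\le CN_i.\tag{17}$$
For $|x_i-\xi|\le1$, this holds because $f_i$ and $p_i$ vanish and $a$ is locally Lipschitz. Otherwise $N_i=\hat H(x_i)$, and it follows from (H4), (H5), and $|\nabla_yF|\le\sqrt G+|a|$.

Consider
$$\mathcal E=W_\epsilon[e]+\sum_i\big(U(\zeta_i,\eta)+\tau F(x_i)\big).$$
Since $e$ and $\dot e$ have zero mean, the first term on the right of (5) equals $\sum_i(e_i+\tau\dot e_i)^T(a(x_i)-a(\xi))$. Also,
$$a(x_i)-a(\xi)=d_i-f_i,\qquad\frac d{dt}F(x_i)=f_i^T(\dot e_i+\dot{\bar y})+p_i.$$
The terms $\tau f_i^T\dot e_i$ cancel, and (16) gives
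$$\dot{\mathcal E}\le\big(\gamma_2-(1-2\epsilon)g\big)|e|^2-\nu\sum_iN_i+\tau\sum_i\big(\dot e_i^Td_i+f_i^T\dot{\bar y}+p_i\big)-\frac{\epsilon c}\pi\big(\tau^2|\dot e|^2+Z[e]\big).$$

The coupling has zero mean, so $\dot{\bar y}=a(\xi)+\bar d-\bar f$. Consequently,
$$\sum_if_i^T\dot{\bar y}=k\bar f^T\big(a(\xi)+\bar d-\bar f\big)\le\sum_i\Big(|a(\xi)||f_i|+\frac14|d_i|^2\Big).$$
Complete the square in $\tau\dot e$, and use (17) and $\tau\le\pi/(2c)$. We obtain
$$\dot{\mathcal E}\le\big(\gamma_2-(1-2\epsilon)g\big)|e|^2-\Big(\nu-\frac C{\epsilon c}\Big)\sum_iN_i-\frac{\epsilon c}\pi Z[e].$$

Choose $\epsilon$ with $(1-2\epsilon)\gamma'>\gamma_2$. On $\mathcal S(\gamma',c)$ we have $g\ge c\gamma'/(c+2\gamma')$. Hence, for a sufficiently large $c$ independent of the graph and its size,
$$\dot{\mathcal E}\le-\frac\nu2\sum_iN_i-Z[e].\tag{18}$$

**Step 4: Convergence.** Now fix the graph, $\gamma$, $\tau$, and $r$. By (10) and Step 1, the solutions with $\|\phi\|\le r$ remain in one compact set. There, $N_i$ is comparable to $|x_i-\xi|^2$, and $F(x_i)\le C|x_i-\xi|^2$. Therefore
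$$|\Pi x|^2\le C\mathcal E\le C'\Big(\sum_iN_i+Z[e]\Big),$$
and (18) gives exponential decay of $\mathcal E$. The choice of $\eta(t_0)$ and (11) give $\mathcal E(t_0)\le C\|\Pi\phi\|^2$. Step 1 supplies the absorbing ball. ∎

### A.4 Proof of Theorem 3

We first show that $x_*$ exists. By (2), the map $\zeta\mapsto-Pq(\zeta,y)$ is strongly monotone. It therefore has a unique zero $\zeta_*(y)$, which depends continuously on $y$. By (4), $y^Ta(\zeta_*(y),y)<0$ for large $|y|$. Brouwer's theorem then gives a zero of $a(\zeta_*(y),y)$.

At the synchronous equilibrium, the transverse mode with $\mu=\gamma\lambda_j$, $j\ge2$, has characteristic function
$$\det\big(sI-J+\mu e^{-s\tau}E\big)=\det(sI-J_{\zeta\zeta})\,\det\big(\Delta_\mu(s)I-T(s)\big).\tag{19}$$

Any root of (19) with positive real part implies both conclusions of the theorem. To see this, we use the unstable manifold theorem [17, Ch. 10]. At an equilibrium of a $\mathcal C^2$ retarded equation, it provides a local manifold tangent to the generalized eigenspace of the roots with positive real part. Its points lie on solutions that converge to the equilibrium as $t\to-\infty$.

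Here that eigenspace has a direction transverse to $\mathcal M$, so one of these solutions is not contained in $\mathcal M$. Thus solutions starting arbitrarily near the equilibrium reach a fixed distance from $\mathcal M$. This contradicts Definition 2. It also excludes a globally asymptotically stable subset of $\mathcal M$, whose closure would have to contain the equilibrium.

It remains to find such a root for $\mu=\kappa$. Let $\omega_0$ be the smallest positive integer multiple of $\pi/\tau$ that exceeds $\ell_*$. Consider the rectangle $0\le\mathrm{Re}\,s\le b$, $|\mathrm{Im}\,s|\le\omega_0$. We check that $|\Delta_\kappa|>\ell_*$ on its boundary.

* On the right side, this holds for large $b$.
* On the horizontal sides, $|\mathrm{Im}\,\Delta_\kappa|=\omega_0>\ell_*$.
* On the left side, if $\omega_0=\pi/\tau$, Lemma 2 gives $|\Delta_\kappa|\ge\frac13(\kappa-\frac\pi{2\tau})>\ell_*$. Otherwise $\omega_0\le2\ell_*$, and $|\Delta_\kappa|\ge\kappa-2\ell_*>\ell_*$.

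So $\det(\Delta_\kappa I-\theta T)$ has no boundary zero for $\theta\in[0,1]$. By the argument principle, its number of interior zeros is independent of $\theta$.

This number is positive at $\theta=0$. Since $\kappa\tau>\pi/2$, the intermediate value theorem gives $\psi\in(\pi/2,\pi)$ with
$$\frac{\psi}{\sin\psi}\,e^{-\psi\cot\psi}=\kappa\tau.$$
Then $s=(-\psi\cot\psi+\mathrm i\psi)/\tau$ is a zero of $\Delta_\kappa$, and it lies inside the rectangle for large $b$. ∎

### A.5 Proof of Corollary 2

Put $Q=\lambda_k/\lambda_2\ge1$. Taking $\gamma=\gamma'/\lambda_2$ in Theorem 2 gives
$$\tau^*\ge\frac{\pi}{2(\gamma'Q+c)}.$$
This proves the lower bound in (a). Letting $Q\to\infty$ and then $\gamma'\downarrow\gamma_0$ proves the lower bound in (b).

For the upper bounds, suppose synchronization is global at $(\gamma,\tau)$. By Section A.4, (19) has no root with positive real part, and
$$\tau Q\,\gamma\lambda_2\le\frac\pi2+3\ell_*\tau.\tag{20}$$

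Choose a circle around an unstable eigenvalue of $J$ that avoids the spectrum and lies in a half-plane $\mathrm{Re}\,s\ge\sigma>0$. Let $1/\nu$ be the maximum of $\|(sI-J)^{-1}\|$ on it. If $\mu e^{-\sigma\tau}<\nu$, the argument principle gives a root of (19) inside the circle. Hence $\gamma\lambda_2\ge\nu e^{\sigma\tau}$, and (20) yields
$$\tau Q\le\nu^{-1}\sup_{t\ge0}\Big(\frac\pi2+3\ell_*t\Big)e^{-\sigma t}=:C_+.$$

Finally, consider globally synchronizing networks with $Q\to\infty$. Their delays tend to zero. Suppose $\gamma\lambda_2\to\mu<\gamma_1$ along a subsequence. The left side of (19), for the mode $j=2$, then converges locally uniformly to $\det(sI-J+\mu E)$. This limit has a root with positive real part, so Hurwitz's theorem gives a contradiction. Thus $\liminf\gamma\lambda_2\ge\gamma_1$, and (20) proves the upper bound in (b). ∎
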